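# A Unimodularity Theorem for Discrete Nash Equilibria and the Complexity of Totally Unimodular Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a matrix $A$ with entries $0,\pm1$ describe how indivisible goods enter a family of markets. We prove that all integer Cournot games on $A$ with nonincreasing concave prices, convex costs and finite capacities have a pure Nash equilibrium if and only if $A$ is totally unimodular. The same holds for entry games, and for games on integer boxes with player-specific separable convex costs. For every matrix with entries $0,\pm1$, we bound the least integer error with which all entry games can be solved in pure strategies. It is at most the hereditary discrepancy of $A$ and at least $(\Delta-1)/2$, where $\Delta$ is the determinant bound for that discrepancy. We then show that in the totally unimodular case finding an equilibrium of an entry game is PPAD-complete, even when the markets are intervals of a line. So are the linear complementarity problem with a totally unimodular copositive-plus matrix and feasible integral data, and the Nash problem for bimatrix games with totally unimodular payoff matrices.

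**Keywords:** Discrete zero point, total unimodularity, Cournot-Nash equilibrium, discrepancy, linear complementarity, PPAD

**AMS subject classification:** 90C33, 91A10, 91B54, 11K38, 68Q17.

## 1 Introduction

We study equilibrium problems with indivisible quantities. The simplest one asks for a vector $z$ of zeros and ones such that, for every firm $f$,

$$z_f=1\ \Rightarrow\ L_f\le c_f,\qquad z_f=0\ \Rightarrow\ L_f\ge c_f .$$

Here $z_f$ is the output of firm $f$, the number $L_f$ is the total supply in its market, and the integer $c_f$ is the largest supply at which it makes a profit. With divisible outputs a solution always exists, but with indivisible outputs it may not.

Building on work of Iimura [14] and others, van der Laan, Talman and Yang [17] gave a simplicial method for discrete zero point problems of this kind. They treated two explicit classes. Their Theorem 5.6 shows that Lemke's method finds an integral solution of a feasible linear complementarity problem with integral data and a totally unimodular copositive-plus matrix. Their Theorem 6.1 gives a discrete equilibrium in a Cournot model with complementary goods. These results raise two questions. Which market structures guarantee a discrete equilibrium? And does total unimodularity make a solution easy to find?

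The usual existence proofs for pure equilibria rest on monotonicity, see Vives [27], on a potential, see Kukushkin [16], or on the exchange property of matroids, see Milchtaich [20] and Ackermann, Röglin and Vöcking [1]. The totally unimodular congestion games of Del Pia, Ferris and Michini [12] have common costs, and hence a potential. Neary [21] shows that a graph guarantees an equilibrium in all binary games with strategic substitutes exactly when it is bipartite. For competitive equilibria, unimodularity is known to be the right condition, see Danilov, Koshevoy and Murota [10] and Baldwin and Klemperer [5]. The theorem of Boros and Gurvich [7] on kernels of perfect graphs is in a similar spirit.

Our main result is a unimodularity theorem for Nash equilibria. We describe the markets by a matrix with entries $0,\pm1$ and allow any population of firms with nonincreasing concave prices, convex costs and finite capacities. An equilibrium then exists for every population if and only if the matrix is totally unimodular. For entry games we also prove a quantitative version: up to logarithmic factors and an additive constant, the unavoidable error equals the hereditary discrepancy of the matrix. Worst-case bounds for approximate pure equilibria were given by Azrieli and Shmaya [4]. Our bounds hold for each matrix separately.

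Sufficiency follows by rounding a fractional equilibrium. This idea is present in [17] and in Aharoni and Holzman [3]. The main work lies in the converse. Cunningham and Geelen [9] characterize the matrices for which all basic solutions of a complementarity problem are integral, but one fractional solution does not exclude other, integral ones. We construct, for every nonsingular square submatrix, a game in which *every* equilibrium solves a prescribed linear system with that matrix.

The second question has a negative answer, unless all problems in the class PPAD of Papadimitriou [22] can be solved in polynomial time. The closest result is due to Csáji [8], who proved that finding a stable matching in a unimodular hypergraph, a problem studied in [6], is PPAD-complete. That problem is an instance of Scarf's lemma, in which the matrix comes with arbitrary preference orders. In the linear complementarity problem the unimodular matrix has to carry all the interaction itself. Our reduction starts from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [11]. It uses threshold gates, as do [11] and Papadimitriou and Peng [23].

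Section 2 defines the games and states the two main theorems. Section 3 proves the existence statements and Section 4 their converses. Section 5 treats the complementarity problem, and Section 6 contains applications.

## 2 Discrete games on a matrix

Throughout, $A=(a_{ej})$ is an $m\times n$ matrix with entries in $\{-1,0,1\}$. Its rows $e$ are called *markets* and its columns $j$ *goods*. In a given market, goods with equal signs are substitutes and goods with opposite signs are complements. If $A$ has only zeros and ones, the goods may be viewed as locations and the markets as sets of locations. The matrix is *totally unimodular* if all its square submatrices have determinant $-1$, $0$ or $1$.

We write $\|\cdot\|$ for the maximum norm and the matrix norm it induces. A function on $\mathbb Z$ is convex if its increments are nondecreasing, and concave if they are nonincreasing.

A *firm* $f$ has a good $j$ and a market $e$ with $a_{ej}\ne0$. Several firms may have the same good and market. Given the outputs of all firms, the *supply* $x_j$ is the total output of good $j$, and the *load* of $f$ is

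$$L_f(x)=a_{ej}(Ax)_e .$$

Each unit that a firm produces raises its own load by one.

**Definition 2.1** *An* entry game *on $A$ consists of finitely many firms, each with an integer threshold $c_f$. Firm $f$ chooses $z_f\in\{0,1\}$ and receives $z_f(c_f+\frac12-L_f(x))$. For an integer $k\ge0$, a $k$-equilibrium is a profile at which no firm can gain more than $k$ by deviating.*

Loads are integers, so $z$ is a $k$-equilibrium if and only if, for all $f$,

$$z_f=1\ \Rightarrow\ L_f(x)\le c_f+k,\qquad z_f=0\ \Rightarrow\ L_f(x)\ge c_f-k. \tag{2.1}$$

The $0$-equilibria are the pure Nash equilibria.

**Definition 2.2**

(i) *A* Cournot game *on $A$ consists of finitely many firms. Firm $f$ chooses $q_f\in\{0,1,\ldots,U_f\}$ and receives $q_fP_f(L_f(x))-C_f(q_f)$, where $P_f:\mathbb Z\to\mathbb R$ is nonincreasing and concave and $C_f$ is convex.*

(ii) *In a* separable convex game *on $A$ the goods are partitioned into sets $N_i$, one for each player. Player $i$ chooses each $x_j$, $j\in N_i$, from a nonempty finite interval of integers, and minimizes*

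$$\sum_{j\in N_i}g_j(x_j)+\sum_{e=1}^m h_{ie}((Ax)_e),$$

*where all $g_j$ and $h_{ie}$ are convex functions on $\mathbb Z$.*

The functions of different players need not be related in any way.

**Theorem 2.3** *For a matrix $A$ with entries in $\{-1,0,1\}$ the following are equivalent.*

(i) *$A$ is totally unimodular.*

(ii) *Every entry game on $A$ has a pure Nash equilibrium.*

(iii) *Every Cournot game on $A$ has a pure Nash equilibrium.*

(iv) *Every separable convex game on $A$ has a pure Nash equilibrium.*

Total unimodularity can be tested in polynomial time [25, Chapter 20], and hence so can (ii)–(iv).

For the quantitative version, let $\kappa(A)$ be the least integer $k\ge0$ such that every entry game on $A$ has a $k$-equilibrium. For a set $S$ of columns, let $A_S$ be the corresponding submatrix. The hereditary discrepancy and the determinant bound of Lovász, Spencer and Vesztergombi [18] are

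$$\operatorname{herdisc}(A)=\max_S\ \min_{s\in\{-1,1\}^S}\|A_Ss\|,\qquad \Delta(A)=\max_{p\ge1}\ \max_B|\det B|^{1/p},$$

where $B$ runs over the $p\times p$ submatrices of $A$.

**Theorem 2.4** *For every matrix $A$ with entries in $\{-1,0,1\}$,*

$$\tfrac12(\Delta(A)-1)\le\kappa(A)\le\operatorname{herdisc}(A).$$

Jiang and Reis [15] proved that $\operatorname{herdisc}(A)\le C\sqrt{\log m\log n}\,\Delta(A)$ for $m,n\ge2$, with an absolute constant $C$. Therefore

$$\kappa(A)\le\operatorname{herdisc}(A)\le C\sqrt{\log m\log n}\,(2\kappa(A)+1).$$

An example shows why the converse needs an argument. The matrix

$$A=\begin{bmatrix}1&1&1&1\\1&1&0&0\\1&0&1&0\\1&0&0&1\end{bmatrix}$$

has determinant $-2$. Suppose that every producer of good $j$ has market $j$. Since $A$ is symmetric, the entry game has a potential. It therefore has a pure equilibrium for all thresholds, in spite of the determinant.

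Now take four firms whose triples (good, market, threshold) are $(1,2,1)$, $(3,3,1)$, $(4,4,1)$ and $(2,1,2)$. The first three force $x_1=1-x_2$ and $x_3=x_4=x_2$. The last firm then faces a rival supply of $1+x_2$, and wants to enter exactly when $x_2=0$. This game has no pure equilibrium. So the firms have to be placed correctly, and Section 4 shows how to do this for any matrix that is not totally unimodular.

## 3 Existence of discrete equilibria

We call $y\in\mathbb Z^n$ a *rounding* of $x\in\mathbb R^n$ if $\lfloor x_j\rfloor\le y_j\le\lceil x_j\rceil$ for all $j$. We use two known facts.

(R1) If $A$ is totally unimodular, every $x$ has a rounding $y$ such that $Ay$ is a rounding of $Ax$. Indeed, the inequalities expressing this define a polytope that contains $x$, and its vertices are integral [25, Chapter 19]. For rational $x$, a vertex can be found in polynomial time.

(R2) For any $A$, every $x$ has a rounding $y$ with $\|A(y-x)\|\le\operatorname{herdisc}(A)$. This is the rounding theorem of [18], applied to the columns in which $x$ is not integral.

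**Lemma 3.1** *Let $k\ge0$ be an integer. If every $x\in\mathbb R^n$ has a rounding $y$ with $\|A(y-x)\|<k+1$, then $\kappa(A)\le k$.*

Proof: Consider an entry game with set of firms $F$. The map

$$z_f\mapsto\min\{1,\max\{0,\ z_f+c_f-L_f(x)\}\},\qquad f\in F, \tag{3.1}$$

where $x$ is the supply at $z$, sends $[0,1]^F$ continuously into itself. Let $z$ be a fixed point and $x$ its supply. Then $z_f>0$ implies $L_f(x)\le c_f$, and $z_f<1$ implies $L_f(x)\ge c_f$.

Let $y$ be the given rounding of $x$. Among the producers of good $j$, suppose that $\alpha_j$ have $z_f=1$ and $\beta_j$ have $z_f>0$. Then $\alpha_j\le x_j\le\beta_j$, and so $\alpha_j\le y_j\le\beta_j$. Hence there is a pure profile $z'$ with supply $y$ that agrees with $z$ wherever $z$ is integral.

If $z'_f=1$, then $z_f>0$ and $L_f(y)<c_f+k+1$. If $z'_f=0$, then $z_f<1$ and $L_f(y)>c_f-k-1$. Since $L_f(y)$ is an integer, (2.1) follows. $\square$

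**Lemma 3.2** *Statements (ii) and (iii) of Theorem 2.3 are equivalent.*

Proof: An entry game is a Cournot game with unit capacities, zero costs and linear prices. So (iii) implies (ii).

Conversely, consider a Cournot game. The marginal profit of the $\ell$th unit of firm $f$, when this unit brings its load to $L$, is

$$\mu_f(\ell,L)=P_f(L)+(\ell-1)\big(P_f(L)-P_f(L-1)\big)-\big(C_f(\ell)-C_f(\ell-1)\big).$$

It is nonincreasing in both arguments. All loads lie in $[-U,U]$, where $U=\sum_fU_f$. Let $c_{f\ell}$ be the largest integer $L\in[-U,U+1]$ with $\mu_f(\ell,L)\ge0$, and let $c_{f\ell}=-U-1$ if there is none. Then $c_{f\ell}$ is nonincreasing in $\ell$.

Replace $f$ by $U_f$ entry firms with the same good and market and with thresholds $c_{f1},\ldots,c_{fU_f}$. Take an equilibrium of the resulting entry game. Suppose that $q$ of these $U_f$ firms enter and that their common load is $L$.

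If $q>0$, some entrant has index at least $q$. So $L\le c_{fq}$ and $\mu_f(q,L)\ge0$. If $q<U_f$, some non-entrant has index at most $q+1$. So $L\ge c_{f,q+1}$ and $\mu_f(q+1,L+1)<0$. Because $\mu_f(q+t,L+t)$ is nonincreasing in $t$, the quantity $q$ is a best reply of $f$. $\square$

**Lemma 3.3** *In Theorem 2.3, (i) implies (iv), and (iv) implies (ii).*

Proof: Assume (i) and consider a separable convex game. Extend all $g_j$ and $h_{ie}$ linearly between consecutive integers, and allow real choices. The extended game has an equilibrium $x$ by Rosen [24].

The optimality of player $i$ is certified by subgradients $\gamma_j\in\partial g_j(x_j)$ and $\eta_e\in\partial h_{ie}((Ax)_e)$ with the following property. For $j\in N_i$, the number $\gamma_j+\sum_ea_{ej}\eta_e$ is positive only if $x_j$ is at its lower bound, and negative only if $x_j$ is at its upper bound.

Take $y$ as in (R1). A subgradient of one of the extended functions at a point $s$ is also a subgradient at $\lfloor s\rfloor$ and at $\lceil s\rceil$. Moreover, $y_j=x_j$ whenever $x_j$ is at a bound. So the same certificates are valid at $y$, and $y$ is an integral equilibrium.

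Now assume (iv) and consider an entry game. Let $F_j$ be the set of producers of good $j$. Introduce one player for each good, who chooses $x_j\in\{0,\ldots,|F_j|\}$ and minimizes

$$\tfrac12x_j^2+\sum_{f\in F_j}\max\{0,\ c_f-L_f(x)\}.$$

This is a separable convex game on $A$. At an equilibrium $x$, let $\alpha_j$ firms of $F_j$ have $L_f(x)<c_f$ and let $\beta_j$ have $L_f(x)\le c_f$. Raising $x_j$ by one changes the cost of player $j$ by $x_j+\frac12-\alpha_j$. Lowering it by one changes the cost by $\beta_j-x_j+\frac12$. Hence $\alpha_j\le x_j\le\beta_j$. If one of the two moves is infeasible, the corresponding inequality holds trivially.

Let all firms with $L_f(x)<c_f$ enter, and add firms with $L_f(x)=c_f$ until the supply is $x$. This profile satisfies (2.1) with $k=0$. $\square$

## 4 Games without a discrete equilibrium

The converse statements follow from the next result.

**Theorem 4.1** *Let $B=(b_{ej})$ be a nonsingular $p\times p$ matrix with entries in $\{-1,0,1\}$, let $d\in\mathbb Z^p$, and let $k\ge0$ be an integer. Then there are an entry game on $B$ and a vector $u\in\mathbb Z^p$ such that the supply $x$ at every $k$-equilibrium satisfies*

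$$\|B(x-u)-d\|\le k.$$

The game behaves differently at different scales. When the residual $B(x-u)-d$ is small, each good reacts to one market only and enforces the equation of that market. When the residual is very large, each good reacts to all its markets, approximately as in the minimization of a convex function. Between these scales the reactions are switched on one at a time. The following lemma gives an order of switching that creates no equilibrium on the way.

**Lemma 4.2** *There are matrices $G_0,G_1,\ldots,G_T=B^\top$ whose determinants are nonzero and of the same sign, such that $G_0$ has exactly one nonzero entry in each row and column, and $G_{t-1}$ arises from $G_t$ by replacing one nonzero entry by zero.*

Proof: Start from $B^\top$, and let $\sigma$ be the sign of its determinant. Suppose that the current matrix $G$ has a row with at least two nonzero entries. Expanding along this row writes $\sigma\det G>0$ as a sum with one term for each of these entries. Replace an entry with the smallest term by zero. If that term is nonpositive, the sum does not decrease. If it is positive, all remaining terms are positive. In both cases the determinant keeps its sign.

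The process ends with one nonzero entry in each row. Since the final matrix is nonsingular, it also has one in each column. $\square$

The determinant is affine on each segment $[G_{t-1},G_t]$, so it does not vanish there. By compactness there is $\gamma\in(0,1]$ such that

$$\|Gw\|\ge\gamma\|w\|\quad\text{for all } w\in\mathbb R^p \text{ and all } G \text{ on these segments.} \tag{4.1}$$

We now define the game. Choose an integer $\Lambda$ with

$$\gamma\Lambda\ge p(2k+3)+1,\qquad \Lambda\ge2p\|d\|,\qquad \Lambda>4p^2(2k+3)\|B^{-1}\|. \tag{4.2}$$

Put $H=\Lambda^{2T+1}$, and choose an integer $K>\|B^{-1}\|(H+\|d\|)$.

Each pair $(j,e)$ with $b_{ej}\ne0$ has a *level*, the least $t$ for which the entry $(j,e)$ of $G_t$ is nonzero. We give the pair a *radius* $R$ and a set of integer *offsets* $\tau$.

* At level $0$, the radius is $R=0$ and the offsets are all $\tau$ with $|\tau|\le H$.
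* At level $t\ge1$, the radius is $R=\Lambda^{2t}$ and the offsets are all $\tau$ with $R<|\tau|\le H$.

For each pair $(j,e)$ and each of its offsets $\tau$ we create $2K$ firms with good $j$ and market $e$. Let $u_j$ be half the total number of producers of good $j$. The firms created for $(j,e)$ and $\tau$ receive the threshold

$$b_{ej}(Bu+d)_e+\tau .$$

Fix a $k$-equilibrium with supply $x$, and write $w=B(x-u)-d$. For these firms, load minus threshold equals $b_{ej}w_e-\tau$. Let $\eta_{je\tau}\in[-\frac12,\frac12]$ be $\frac12$ minus the fraction of them that enter. Put

$$y_{je}=\sum_\tau\eta_{je\tau},\qquad y_j=\sum_{e:\,b_{ej}\ne0}y_{je}.$$

Counting entrants gives

$$x-u=-2Ky. \tag{4.3}$$

To describe $y_{je}$ we use the odd function

$$\psi_R(s)=\operatorname{sign}(s)\max\{0,\ \min\{|s|,H\}-R\}.$$

It vanishes for $|s|\le R$, lies between $0$ and $s$, and differs from $\psi_0(s)$ by at most $R$. Also $\psi_0(s)=s$ for $|s|\le H$.

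**Lemma 4.3** *Let $(j,e)$ have radius $R$, and let $s=b_{ej}w_e$.*

(i) *$|y_{je}-\psi_R(s)|\le2k+2$.*

(ii) *If the level is positive and $|s|\le R-k$, then $y_{je}=0$.*

(iii) *If the level is zero and $|s|>k$, then $|y_{je}|\ge\frac12$.*

Proof: By (2.1),

$$\eta_{je\tau}=\tfrac12\operatorname{sign}(s-\tau)\quad\text{whenever }|s-\tau|>k. \tag{4.4}$$

The offsets are symmetric about zero, so we may assume $s\ge0$.

At most $2k+1$ offsets are not covered by (4.4). Hence $y_{je}$ differs by at most $2k+1$ from $\frac12\sum_\tau\operatorname{sign}(s-\tau)$. In this sum, two offsets $\pm\tau$ with $\tau>0$ together contribute $1$ if $\tau<s$, $\frac12$ if $\tau=s$, and $0$ if $\tau>s$. The offset $0$, if present, contributes $0$ or $\frac12$. On the other hand, $\psi_R(s)$ is the number of positive offsets that are at most $s$. So the sum is within $\frac12$ of $\psi_R(s)$, which proves (i).

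In case (ii), every offset is covered by (4.4), and opposite offsets cancel.

In case (iii), (4.4) gives $\eta_{je\tau}=\frac12$ for all $\tau\le0$. So two opposite offsets together contribute at least $0$, and the offset $0$ contributes $\frac12$. $\square$

**Proof of Theorem 4.1.** Let $\rho=\|w\|$ and suppose that $\rho>k$. By (4.3) we have $y=-B^{-1}(w+d)/(2K)$. The choice of $K$ therefore gives

$$\|y\|<\tfrac12\quad\text{if }\rho\le H. \tag{4.5}$$

We distinguish three cases.

*Case 1: $\rho\le\Lambda$.* By (4.2) we have $\Lambda\ge2k+4$, and so $\rho\le\Lambda^2-k$. By Lemma 4.3(ii), all pairs of positive level have $y_{je}=0$. Take a market $e$ with $|w_e|=\rho$, and the good $j$ for which $(j,e)$ has level zero. This is the only pair of level zero with good $j$. Lemma 4.3(iii) gives $|y_j|\ge\frac12$, contrary to (4.5).

*Case 2: $\Lambda^{2t-1}\le\rho\le\Lambda^{2t+1}$ for some $t\in\{1,\ldots,T\}$.* Consider a pair with radius $R$, and let $s=b_{ej}w_e$. Then $|s|\le\rho\le H$.

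* If its level is below $t$, then $|\psi_R(s)-s|\le\Lambda^{2t-2}$.
* If its level is above $t$, then $\psi_R(s)=0$.
* For the one pair of level $t$, we have $\psi_R(s)=\theta s$ for some $\theta\in[0,1]$.

Let $G=(1-\theta)G_{t-1}+\theta G_t$. Summing Lemma 4.3(i) over the at most $p$ markets of a good gives

$$\|y-Gw\|\le p(\Lambda^{2t-2}+2k+2)\le p(2k+3)\Lambda^{2t-2}.$$

By (4.1) and (4.2),

$$\|y\|\ge\Lambda^{2t-2}\big(\gamma\Lambda-p(2k+3)\big)\ge1,$$

again contrary to (4.5).

*Case 3: $\rho\ge H$.* Define $v$ by $v_e=\psi_0(w_e)$. Every radius is at most $\Lambda^{2T}$ and $\psi_0$ is odd, so Lemma 4.3(i) gives

$$y=B^\top v+\delta,\qquad\|\delta\|\le p(2k+3)\Lambda^{2T}.$$

Let $\xi=x-u$, so that $B\xi=w+d$. All products $w_ev_e$ are nonnegative and one of them equals $\rho H$. Hence $w\cdot v\ge\rho H$. Since $\rho\ge\Lambda\ge2p\|d\|$, we also have $|d\cdot v|\le\rho H/2$ and $\|\xi\|\le2\rho\|B^{-1}\|$. It follows from (4.2) that

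$$\xi\cdot y=(w+d)\cdot v+\xi\cdot\delta\ \ge\ \rho\Lambda^{2T}\Big(\tfrac12\Lambda-2p^2(2k+3)\|B^{-1}\|\Big)>0 .$$

But (4.3) gives $\xi\cdot y=-2K\,y\cdot y\le0$.

All three cases are impossible, so $\rho\le k$. $\square$

**Proof of Theorem 2.4.** The hereditary discrepancy is an integer, so the upper bound follows from (R2) and Lemma 3.1.

For the lower bound, let $k=\kappa(A)$ and let $B$ be a nonsingular $p\times p$ submatrix of $A$. An entry game on $B$ is an entry game on $A$ in which the other goods have no producers. So the game of Theorem 4.1 has a $k$-equilibrium for every $d\in\mathbb Z^p$. It follows that every coset of $B\mathbb Z^p$ in $\mathbb Z^p$ contains a vector of norm at most $k$. There are $|\det B|$ cosets, and therefore

$$|\det B|\le(2\kappa(A)+1)^p. \tag{4.6}$$

This is the required bound. $\square$

**Proof of Theorem 2.3.** By (R1) and Lemma 3.1, (i) implies (ii). If (ii) holds, then $\kappa(A)=0$, and (4.6) yields (i). Lemmas 3.2 and 3.3 give the remaining implications. $\square$

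The entry game of Theorem 4.1 may have exponentially many firms. The separable convex game obtained from it in Lemma 3.3 has only $p$ players, each of whom chooses one integer.

## 5 The complexity of discrete complementarity problems

The linear complementarity problem $\mathrm{LCP}(M,q)$ asks for $x\ge0$ with $Mx+q\ge0$ and $x\cdot(Mx+q)=0$. Suppose that $M$ is totally unimodular and copositive-plus, $q$ is integral, and the inequalities are feasible. Then an integral solution exists by [17, Theorem 5.6]. We call the task of finding one the *unimodular complementarity problem*.

If $M$ is nonnegative with unit diagonal, then $x\cdot Mx\ge x\cdot x$ for $x\ge0$. Such a matrix is copositive-plus, and the inequalities are feasible for every $q$.

**Theorem 5.1** *The unimodular complementarity problem is PPAD-complete. Finding any real solution is PPAD-hard when $M$ is a totally unimodular $n\times n$ matrix of zeros and ones with unit diagonal, under either of the following further restrictions.*

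(a) *Every row and column of $M$ has at most three ones, and $q\in\{-3,-4,-5\}^n$.*

(b) *The ones in every row of $M$ are consecutive, and $q$ is integral with $-5n\le q_i<0$.*

Write $c=-q$. For such a matrix, each variable $x_i$ has a *row* $I_i$, which is a set of variables containing $x_i$, and a *demand* $c_i$. In a solution, the sum of the variables in $I_i$ is at least $c_i$, with equality if $x_i>0$.

We call an instance *two-sided* if it has the following form. The variables are partitioned into ordered *blocks*, each labeled left or right. The row of a variable consists of an initial segment of its own block, possibly together with an initial segment of one block on the opposite side.

**Lemma 5.2** *The matrix of a two-sided instance is totally unimodular.*

Proof: By the criterion of Ghouila-Houri [25, Theorem 19.3], it suffices to sign any given set of columns so that every row sum lies in $\{-1,0,1\}$. Sign the given columns alternately within each block, beginning with $+1$ in right blocks and with $-1$ in left blocks. An initial segment then has sum $0$ or $1$ on the right, and $0$ or $-1$ on the left. $\square$

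We use three kinds of blocks. Each has an *output*, which is the sum over an initial segment. Its *inputs* $a,b$ are outputs of blocks on the opposite side. The rows are listed in the order of their variables.

| Block | Variables | Rows and demands | Output |
|---|---|---|---|
| negation | $(y)$ | $y+a\ge3$ | $y$ |
| pair | $(z,z')$ | $z+z'+a\ge3$; $\ z+z'+b\ge3$ | $z+z'$ |
| threshold $\theta\in\{1,2\}$ | $(y,z)$ | $y+z\ge3$; $\ y+z+a\ge3+\theta$ | $y$ |

**Lemma 5.3** *In any solution of an instance made of these blocks, all outputs lie in $[0,3]$. A negation block has output $3-a$. A pair block has output $3-\min\{a,b\}$. A threshold block has output $0$ if $a<\theta$, and $3$ if $a>\theta$.*

Proof: If an output is positive, one of its variables is positive. The row of that variable is tight, has demand $3$, and contains the whole output. So all outputs lie in $[0,3]$.

For a negation block, $y=\max\{0,3-a\}=3-a$. For a pair block, $z+z'$ is at least $3-a$ and at least $3-b$, and if it is positive it equals one of them.

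Consider a threshold block. If $a<\theta$, the second row gives $y+z>3$. The first row is then slack, so $y=0$. If $a>\theta$, the first row shows that the second is slack, so $z=0$. Then $y\ge3$, and hence $y=3$. $\square$

An instance of Pure-Circuit has a set of nodes, each of which is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.

* A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
* A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [11, Theorem 2.1].

**Proof of Theorem 5.1.** On the instances in question, Lemke's method ends at an integral solution [17]. Its path can be oriented locally, which places the problem in PPAD, see [22] and Adler and Verma [2].

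(a) Take an instance of Pure-Circuit. Represent each node by a right threshold block with $\theta=1$. We read its output $0$ as $0$, its output $3$ as $1$, and any other output as $\bot$.

To this block attach a chain of negation blocks, alternately left and right, each reading the previous one. By Lemma 5.3, every right block in the chain repeats the output of the node. Whenever the node is needed as an input below, we use a new right block of its chain.

For a NOR gate whose input nodes have outputs $a$ and $b$, two left negation blocks produce $3-a$ and $3-b$. A right pair block turns these into $\max\{a,b\}$, and a left negation block produces $3-\max\{a,b\}$. This is the input of the block of the output node. By Lemma 5.3 the gate is satisfied.

For a PURIFY gate whose input node has output $a$, two left threshold blocks read $a$, one with $\theta=1$ and one with $\theta=2$. They feed the blocks of the two output nodes. If $a\in\{0,3\}$, both output nodes have output $a$. In any case $a$ differs from one of the two thresholds, so at least one output node has output $0$ or $3$.

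Thus every real solution yields a solution of the circuit. The instance has linear size and is two-sided, so $M$ is totally unimodular by Lemma 5.2.

Only negation blocks read pair blocks, so each row has at most three ones. The variable of a negation block lies in its own row and in at most two others. Every other variable lies in the two rows of its block and in at most one other. So each column has at most three ones.

(b) Start from the instance in (a). Append a *buffer* variable to the end of each block. Its row is the whole extended block, with demand $5$. Arrange the extended blocks on a line, the left blocks to the left of an origin and the right blocks to the right of it. Write each block with its first variable nearest to the origin.

A row inside one block is now an interval. A row that meets two blocks becomes an interval after adding all extended blocks that lie between them. Add these blocks, and raise the demand by $5$ for each. The new matrix has consecutive ones in each row, so it is totally unimodular [25, Chapter 19]. The new demands are at most $5n$.

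We claim that in every solution each extended block has sum exactly $5$. The buffer rows show that each sum is at least $5$. Suppose that some block has a larger sum. Then its buffer is zero, so its last positive variable is an original one. The row of this variable is tight and contains all positive variables of the block. Each added block contributes at least $5$ to this row. So the sum of the block is at most the original demand, which is at most $5$. This contradiction proves the claim.

Hence every enlarged row has the same slack as the original row. Deleting the buffers gives a solution of the instance in (a). $\square$

The instances in (b) also belong to the general class studied in [17]. Let $I_i=\{l_i,\ldots,r_i\}$, and use the coordinates $s_i=x_1+\cdots+x_i$, with $s_0=0$. The integral solutions are the discrete zero points of

$$\phi_i(s)=\min\{s_i-s_{i-1},\ s_{r_i}-s_{l_i-1}-c_i\},\qquad i=1,\ldots,n.$$

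Two vertices $s,s'$ of a simplex of Freudenthal's $K$-triangulation differ, up to sign, by a vector of zeros and ones. So the integers $\phi_i(s)$ and $\phi_i(s')$ differ by at most one, and $\phi(s)\cdot\phi(s')\ge0$. Thus $\phi$ is simplicially local gross direction preserving in the sense of [17], and the zero point problem for that class is PPAD-hard already for these explicit functions.

## 6 Applications

Consider firms located along a street. Each competes with all producers in an interval that contains its own location. The intervals are arbitrary, so one firm may be affected by another without affecting it in return. We call the corresponding matrix a *street matrix*. Its rows have consecutive ones, so it is totally unimodular.

**Theorem 6.1** *Every Cournot game on a street matrix, in the sense of Definition 2.2, has a pure Nash equilibrium. Finding a pure Nash equilibrium of an entry game on a totally unimodular matrix is PPAD-complete, even for street matrices.*

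Proof: The first statement follows from Theorem 2.3.

The map (3.1) is given by a circuit with additions, maxima, minima and multiplications by rational constants. Computing an exact rational fixed point of such a map is in PPAD, by Etessami and Yannakakis [13]. The rounding in Lemma 3.1 then takes polynomial time by (R1).

For hardness, take an instance as in Theorem 5.1(b) and let $A=M$. For each $i$ create $c_i$ firms with good $i$, market $i$ and threshold $c_i$. This gives at most $5n^2$ firms. Let $x$ be the supply at an equilibrium. If $x_i>0$, then $(Mx)_i\le c_i$. If $x_i<c_i$, then $(Mx)_i\ge c_i$. If $x_i=c_i$, the latter inequality holds because $M$ is nonnegative with unit diagonal. So $x$ solves the complementarity problem. $\square$

In particular, unless PPAD is contained in the local search class PLS, these equilibria cannot be obtained as the local optima of a potential with polynomial-time evaluation and improvement steps.

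The second application concerns mixed equilibria of two-person games.

**Theorem 6.2** *Finding a Nash equilibrium of a bimatrix game is PPAD-complete even when both payoff matrices are totally unimodular.*

Proof: Membership is known [22]. Take $M$ and $c$ as in Theorem 5.1(a). Let $E$ be the matrix whose columns are $c_i-1$ copies of the $i$th unit vector, for each $i$, and let

$$\widehat M=\begin{bmatrix}M&-E\\0&I\end{bmatrix}.$$

Appending signed unit columns and unit rows preserves total unimodularity, so $\widehat M$ is totally unimodular. Let $\mathbf 1$ be the vector of ones. In every solution of $\mathrm{LCP}(\widehat M,-\mathbf 1)$ the new variables equal one, so the old variables solve $\mathrm{LCP}(M,-c)$.

We use an imitation game, as in McLennan and Tourky [19]. The row player has the identity as payoff matrix and the column player has $-\widehat M^\top$. Let $(\pi,\pi')$ be an equilibrium. The support of $\pi$ lies in the support of $\pi'$. Hence $(\widehat M\pi)_i$ equals $\nu=\min_l(\widehat M\pi)_l$ whenever $\pi_i>0$.

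If $\pi_i>0$ for a new index $i$, then $\nu=\pi_i>0$. Otherwise $\nu\ge\pi_i>0$ for any $i$ in the support of $\pi$. In both cases $\pi/\nu$ solves $\mathrm{LCP}(\widehat M,-\mathbf 1)$. $\square$

Finally, Theorem 2.4 determines the order of the largest possible error.

**Corollary 6.3** *The maximum of $\kappa(A)$ over all $n\times n$ matrices with entries in $\{-1,0,1\}$ is $\Theta(\sqrt n)$.*

Proof: Spencer's theorem [26] gives $\operatorname{herdisc}(A)=O(\sqrt n)$. For the lower bound, let $p$ be a power of two with $n/2<p\le n$. A matrix that contains a Hadamard matrix of order $p$ has $\Delta(A)\ge\sqrt p$. $\square$

Two questions remain open. We have not closed the logarithmic gap between the bounds of Theorem 2.4. We also do not know whether Theorem 6.2 remains true when both totally unimodular payoff matrices have only zeros and ones.
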